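\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ave}{\operatorname*{ave}}

\begin{document}

\title{A short proof of the optimal oracle inequality for aggregation of classifiers under low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give an elementary proof of Lecu\'e's theorem that, under the margin assumption, aggregation with exponential weights satisfies an exact oracle inequality for the hinge risk with an optimal residual. We bound the expectation of each weight separately and then average the logarithms of these bounds. No union bound, tail integration, change of measure or comparison with the empirical risk minimizer is needed for the oracle inequality. Its constant is explicit and independent of the margin parameter. The matching lower bound follows from one variance computation.
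\end{abstract}

\section{Introduction}

Let $\cX$ be a measurable space, $(X,Y)$ a random pair in $\cX\times\{-1,1\}$ with law $\pi$, and $(X_i,Y_i)_{i\le n}$ a sample of independent copies of it. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $\|f\|=\E|f(X)|$. All functions are measurable. A \emph{prediction rule} is a function $f:\cX\to\{-1,1\}$, and its \emph{risk} is $R(f)=\mathbb P(Y\ne f(X))$. The smallest risk $R^*$ is that of the \emph{Bayes rule} $f^*=\sign(2\eta-1)$, where $\sign(0)=1$. A real valued $f$ has \emph{hinge risk}
\[
A(f)=\E\max(0,1-Yf(X)),
\]
and we put $A^*=\inf_fA(f)$. The following condition is due to Tsybakov \cite{tsy}.

\medskip\noindent
\textbf{(MA) Margin assumption.} \emph{For $\kappa\ge1$, the law $\pi$ satisfies MA($\kappa$) with constant $c_0$ if
\[
\|f-f^*\|\le c_0\,(R(f)-R^*)^{1/\kappa}\quad\text{for every prediction rule }f.
\]}
The choice $f=-f^*$ shows that necessarily $c_0\ge2$.

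The main theorem of Lecu\'e \cite[Theorem 1]{lec06} determines how closely one can approach the best hinge risk in a finite dictionary under this assumption. Its proof appeared in \cite{lec07}. That proof compares the aggregate with the empirical risk minimizer, applies a relative concentration inequality and Bernstein's inequality, and integrates three tail terms in each of two regimes. Related bounds for empirical risk minimization, also based on Bernstein's inequality, are in \cite{bm,mvdg}. The recent leave-one-out analysis of exponential weights in \cite{hrw} needs a strongly convex loss, which excludes the hinge loss.

The shortest earlier method we know for bounds of this type is the PAC-Bayesian one; see Catoni \cite{cat}, Audibert \cite[Corollary 6.2]{aud} and Alquier \cite[Theorem 4.3]{alq}. Applied to the present aggregate, it has three ingredients: a bound on a Laplace transform, the Donsker--Varadhan change of measure to the random weights, and a bound on the empirical risk of those weights. We keep the first. In place of the other two we use the observation that positive weights summing to one satisfy
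\begin{equation}\label{key}
w_j\le w_j^{\lambda}\le(w_j/w_1)^{\lambda},\qquad 0\le\lambda\le1.
\end{equation}
For exponential weights the normalizing sum cancels on the right, leaving a product of independent factors. After one expectation the problem is deterministic, and the size of the dictionary enters only through the entropy of the mean weights.

Fractional powers as in \eqref{key} are a classical device of Chernoff \cite{che} and Gallager \cite{gal}. The entropy of the selection probabilities was used to bound selection bias by Russo and Zou \cite{rz}. We have not seen the two combined as they are here. For the lower bound we keep the hypercube of \cite{lec06} and the method of Assouad \cite{ass}. We only shorten the computation, which needs no testing lemma and no separate treatment of $\kappa=1$.

Section~\ref{oracle} states the results and Section~\ref{proofs} proves them. The proofs rely on none of the works cited.

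\section{Oracle Inequality}\label{oracle}

Fix $M\ge2$ functions $\cF=\{f_1,\dots,f_M\}$ from $\cX$ to $[-1,1]$, with convex hull $\cC$. The aggregate with exponential weights of \cite{lec06} is
\[
\tilde f_n=\sum_{j=1}^Mw_jf_j,\qquad
w_j=\frac{\exp\big(\sum_{i=1}^nY_if_j(X_i)\big)}{\sum_{k=1}^M\exp\big(\sum_{i=1}^nY_if_k(X_i)\big)}.
\]
Clipping a function to $[-1,1]$ never increases its hinge loss. On functions with values in $[-1,1]$, both
\begin{equation}\label{affine}
A(f)=1-\E[Yf(X)]\qquad\text{and}\qquad\|f-f^*\|=1-\E[f^*(X)f(X)]
\end{equation}
are affine. It follows that $A=2R$ on prediction rules, that $A^*=A(f^*)$, and that
\begin{equation}\label{excess}
A(f)-A^*=\E\big[|2\eta(X)-1|\,(1-f^*(X)f(X))\big]\qquad\text{if }|f|\le1.
\end{equation}
It also follows that $A$ attains its minimum over $\cC$ at an element of $\cF$, which we label $f_1$. Put
\[
\eps=\frac{\log M}{n},\qquad \Delta=A(f_1)-A^*,\qquad r=\E A(\tilde f_n)-A(f_1)\ge0.
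\]
The first result holds without any margin assumption.

\begin{proposition}\label{main}
Let $p_j=\E w_j$ and $d=\sum_jp_j\|f_j-f_1\|$. Then $r^2\le8d\eps$.
\end{proposition}

The margin assumption bounds $d$ in terms of $\Delta$ and $r$. Solving for $r$ then produces the two terms of Lecu\'e's residual
\[
\gamma=\gamma(\cF,\pi,n,\kappa)=\sqrt{\Delta^{1/\kappa}\eps}+\eps^{\kappa/(2\kappa-1)}.
\]

\begin{theorem}[Oracle inequality and lower bound]\label{thm}
Let $\kappa\ge1$ and $M\ge2$.
\begin{enumerate}
\item[(i)] If $\pi$ satisfies MA($\kappa$) with constant $c_0$, then for every $\cF$ as above and every $n\ge1$,
\[
\E[A(\tilde f_n)-A^*]\le\min_{f\in\cC}(A(f)-A^*)+16c_0\,\gamma.
\]
\item[(ii)] Let $\cX$ be infinite with measurable points, and let $c_0>2$. There is a set $\cF$ of $M$ prediction rules with the following property. For every $n\ge\log M$ and every real valued procedure $\bar f_n$, some $\pi$ satisfying MA($\kappa$) with constant $c_0$ has $f^*\in\cF$ and
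\[
\E[A(\bar f_n)-A^*]\ge\min_{f\in\cC}(A(f)-A^*)+\frac{1-2/c_0}{16}\,\gamma.
\]
\end{enumerate}
\end{theorem}

In (ii), as in the journal version \cite[Theorem 2]{lec07}, the space is infinite and $\pi$ is chosen after $n$. The wording of \cite{lec06} places $\pi$ before $n$, but this cannot be meant literally: for fixed $\pi$ and $\cF$, inequality \eqref{chernoff} below, with a small fixed $\lambda$, shows that $r$ decays exponentially in $n$.

We also recover Theorem 2 and Corollary 1 of \cite{lec06}, on which the adaptivity results of that paper rest.

\begin{corollary}\label{cor}
In the setting of (i), let $a>0$ and $C=16c_0(1+1/a)$. Then
\[
\E[R(\sign\tilde f_n)-R^*]\le\E[A(\tilde f_n)-A^*]\le(1+a)\Delta+C\eps^{\kappa/(2\kappa-1)}.
\]
If the $f_j$ are prediction rules, then $\Delta=2\min_j(R(f_j)-R^*)$.
\end{corollary}

The last statement is a complement and plays no part in the proof of Theorem~\ref{thm}. It covers the extreme value $c_0=2$. Since $\gamma\ge\eps^{\kappa/(2\kappa-1)}$ is all that (ii) exploits, it also serves to show that the first term of $\gamma$ cannot be dropped.

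\begin{proposition}\label{endpoint}
Let $\cX$ be as in (ii). There is a set $\cF$ of $M$ prediction rules such that, for every $n\ge\log M$ and every procedure $\bar f_n$, some $\pi$ satisfies MA($\kappa$) with constant $2$ for all $\kappa\ge1$, and
\[
\E A(\bar f_n)-\min_{f\in\cC}A(f)\ge\sqrt\eps/6\ge\gamma/16.
\]
\end{proposition}

\section{Proofs}\label{proofs}

\noindent\textbf{Proof of Proposition \ref{main}.}
Let $Z_j=Y(f_j(X)-f_1(X))$ and
\[
r_j=A(f_j)-A(f_1)=-\E Z_j,\qquad d_j=\|f_j-f_1\|=\E|Z_j|.
\]
Then $0\le r_j\le d_j$, and \eqref{affine} gives $r=\sum_jp_jr_j\le d$. Since $|Z_j|\le2$, we have $\E Z_j^2\le2d_j$. Let $0\le\lambda\le1/2$. By \eqref{key}, independence, and $e^x\le1+x+x^2$ on $[-1,1]$,
\begin{equation}\label{chernoff}
p_j\le\E\big[(w_j/w_1)^\lambda\big]=\big(\E e^{\lambda Z_j}\big)^n\le\exp\big(-n(\lambda r_j-2\lambda^2d_j)\big).
\end{equation}
Take logarithms and average with the weights $p_j$. A distribution on $M$ points has entropy at most $\log M$, so
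\[
\lambda r-2\lambda^2d\le\frac1n\sum_{j=1}^Mp_j\log\frac1{p_j}\le\eps.
\]
If $d=0$ then $r=0$. Otherwise take $\lambda=r/(4d)\le1/4$ to get $r^2\le8d\eps$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm}(i).}
Randomized rounding extends MA($\kappa$) to any $f$ with values in $[-1,1]$. Indeed, if $U$ is uniform on $[-1,1]$, the prediction rule $f_U=\sign(f-U)$ has mean $f$. By \eqref{affine} and Jensen's inequality,
\[
\|f-f^*\|=\E_U\|f_U-f^*\|
\le c_0\,\E_U\Big(\frac{A(f_U)-A^*}2\Big)^{1/\kappa}
\le c_0\Big(\frac{A(f)-A^*}2\Big)^{1/\kappa}.
\]
Apply this to $f_1$ and to $g=\sum_jp_jf_j$, whose excess hinge risks are $\Delta$ and $\Delta+r$. The triangle inequality and \eqref{affine} give
\[
d\le\|g-f^*\|+\|f_1-f^*\|\le2c_0\max(\Delta,r)^{1/\kappa}.
\]
Proposition~\ref{main} now yields
\begin{equation}\label{fixed}
r^2\le16c_0\,\eps\max(\Delta,r)^{1/\kappa}.
\end{equation}
Thus $r\le\sqrt{16c_0\Delta^{1/\kappa}\eps}$ if $r\le\Delta$, and $r\le(16c_0\eps)^{\kappa/(2\kappa-1)}$ if $r>\Delta$. As $16c_0\ge1$, both bounds are at most $16c_0\gamma$. \qed

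\medskip\noindent\textbf{Proof of Theorem \ref{thm}(ii).}
Let $N=\lfloor\log_2M\rfloor$ and choose distinct points $x_0,\dots,x_N$. For $\sigma\in\{-1,1\}^N$, let $f_\sigma$ equal $\sigma_k$ at $x_k$ for $1\le k\le N$, and $1$ elsewhere. Let $\cF$ consist of these $2^N$ rules and any $M-2^N$ others.

Take $q,h\in(0,1]$ with $qh^2\le\eps/8$. Under the law $\pi_\sigma$, the point $x_0$ has mass $1-q$ and label $1$, while each other $x_k$ has mass $q/N$ and a label of mean $h\sigma_k$. The Bayes rule is $f_\sigma$, so $\Delta=0$. By clipping we may assume $|\bar f_n|\le1$. Then \eqref{excess} gives, under $\pi_\sigma$,
\begin{equation}\label{cube}
A(\bar f_n)-A(f_\sigma)\ge\frac{qh}N\sum_{k=1}^N\big(1-\sigma_k\bar f_n(x_k)\big).
\end{equation}

Fix $k$, and let $Q$ be the law of the sample when the label at $x_k$ is replaced by a fair coin. This law does not depend on $\sigma_k$. The density of $\pi_\sigma^{\otimes n}$ with respect to $Q$ is $L=\prod_{i}(1+h\sigma_kY_i\mathbf 1_{\{X_i=x_k\}})$. Since $\log M\le2N\log2$, we have $nqh^2/N\le1/5$, and hence
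\[
\E_Q(L-1)^2=(1+qh^2/N)^n-1\le e^{1/5}-1<1/4.
\]
Writing $\E_\sigma$ for expectation under $\pi_\sigma^{\otimes n}$, we obtain
\[
\E_\sigma[\sigma_k\bar f_n(x_k)]\le\sigma_k\E_Q\bar f_n(x_k)+\E_Q|L-1|\le\sigma_k\E_Q\bar f_n(x_k)+\tfrac12.
\]
The first term on the right averages to zero over $\sigma_k=\pm1$. Averaging \eqref{cube} uniformly over $\sigma$ therefore gives
\begin{equation}\label{average}
\ave_\sigma\,\E_\sigma[A(\bar f_n)-A(f_\sigma)]\ge qh/2.
\end{equation}

Now set $t=\eps^{1/(2\kappa-1)}\le1$, $h=t^{\kappa-1}$ and $q=(1-2/c_0)t/8$. Then $qh^2\le\eps/8$ and $qh/2=(1-2/c_0)\gamma/16$, so some $\pi_\sigma$ satisfies the claimed inequality.

It remains to check MA($\kappa$). Let a prediction rule $f$ differ from $f_\sigma$ on a set of mass $s$, so that $\|f-f_\sigma\|=2s$. If this set avoids $x_0$, then $s\le q\le t$ and $R(f)-R^*=hs\ge s^\kappa$. If it contains $x_0$, then $R(f)-R^*\ge1-q\ge2/c_0$. In both cases $R(f)-R^*\ge(2s/c_0)^\kappa$, as required. \qed

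\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
The first inequality is Zhang's \cite{zha}. It follows from \eqref{excess}, because $1-f^*f\ge1$ wherever $\sign f\ne f^*$. The second is clear if $r\le a\Delta$. Otherwise $\max(\Delta,r)\le(1+1/a)r$, so \eqref{fixed} gives $r^{2-1/\kappa}\le C\eps$ and thus $r\le C\eps^{\kappa/(2\kappa-1)}$. The last assertion holds because $A=2R$ on prediction rules. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{endpoint}.}
We freeze random labels on many points, a device known from agnostic learning with deterministic labels \cite{bu,bhms}. Assume again $|\bar f_n|\le1$, and take $q=1$ and $h=\sqrt{\eps/8}$ in the construction above. Replace $x_1,\dots,x_N$ by disjoint infinite sequences of points, and let $f_\sigma=\sigma_k$ on the $k$th sequence. Spread the mass $1/N$ evenly over the first $m$ points of each sequence. Inequality \eqref{average} still holds. Indeed, the positions within the sequences are independent of everything else, and averaging $\bar f_n$ over them gives a procedure for the original problem with the same expected risk.

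Next draw $\sigma$ uniformly, and give each of the $Nm$ points one permanent label, drawn independently from its conditional law under $\pi_\sigma$. This defines a random law $\pi$ with $R^*=0$. For every prediction rule $f$ we have $\|f-f^*\|=2R(f)\le2R(f)^{1/\kappa}$, so MA($\kappa$) holds with constant $2$.

The $n$ sample points and a test point are all distinct except with probability at most $n(n+1)/(2m)$. When they are distinct, their labels, given $\sigma$, have the same joint law as under $\pi_\sigma$. The loss lies in $[0,2]$ and the mean of $A(f_\sigma)$ is unchanged. By \eqref{average}, some realization of $(\sigma,\pi)$ therefore satisfies
\[
\E A(\bar f_n)-A(f_\sigma)\ge\sqrt{\eps/32}-n(n+1)/m,
\]
which exceeds $\sqrt\eps/6$ for large $m$. Finally $\Delta\le2$ and $\eps\le1$ give $\gamma\le(1+\sqrt2)\sqrt\eps\le16\sqrt\eps/6$. \qed

\end{document}
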